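# On Adaptive Methods Beyond the Square Root for Over-parameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods divide each gradient coordinate by a power $p$ of its recent second moment, damped by a constant $\epsilon$. The usual choice is $p=1/2$, but Shah et al. (2020) report that $p=2$ can generalize better than gradient descent (GD). They identify the solution of this method only for specially structured data.

We show that the square root is a critical power. First, for every $p>1/2$ and every full-rank data set, we determine the selected interpolant as $\epsilon\to0$. It is the endpoint of a flow in which gradient coordinates lock permanently at zero. Second, for a fixed sample with $d$ Gaussian features and $\epsilon=d^{-\kappa}$, we find the exact exponent $\kappa_c(p)$ at which the method stops predicting like GD. This exponent is finite exactly when $p>1/2$. For $p=2$ it equals $2/3$, and at very small $\epsilon$ the test error grows as $d^{2+o(1)}$.

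## 1 Introduction

An over-parameterized linear model has many interpolants, and the optimizer decides which one is learned. GD started at zero stays in the span of the data and finds the interpolant of minimum norm. A fixed pre-conditioner changes the norm being minimized (Amari et al., 2020; Vaswani et al., 2020). Much less is known when the pre-conditioner is computed from the gradients.

We study the update

$$w(t+1)=w(t)+\eta D(t)g(t),\qquad D_i(t)=\Big(\epsilon+\frac1{J+1}\sum_{j=t-J}^{t}g_i(j)^2\Big)^{-p},\tag{1}$$

where $g(t)$ is the negative gradient and $D(t)=\operatorname{diag}(D_i(t))$. The power $p=1/2$ gives AdaGrad with a finite window. Methods without the square root correspond to $p=1$ (Mukkamala and Hein, 2017; Lin et al., 2024). Up to rescaling $\epsilon$ and $\eta$, the power $p=2$ is the "AdaGrad variant" of Shah et al. (2020, Appendix B.1).

Shah et al. split the iterate into in-span and out-of-span components and give conditions under which the latter saturates. Their variant reaches almost perfect test accuracy on a problem where GD does not. Following Wilson et al. (2017), they compute its limit for data on which the residual moves along a straight line. This leads to our question: *what does a power above the square root converge to in general, and can it be trusted as the number of features grows?*

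The closest general results do not cover this case. Ghane et al. (2026) bound the distance to the GD solution when the gradient is transformed by the gradient of a convex function. The map $g\mapsto g(\epsilon+g^2)^{-p}$ has that form only for $p\le1/2$. Yang and Littwin (2023) derive infinite-width limits for entrywise optimizers, with the update function and the number of steps held fixed. We train to convergence and let $\epsilon$ shrink with the width. Table 1 summarizes the outcome.

| Power | Critical exponent $\kappa_c(p)$ | Squared out-of-span norm as $\epsilon\to0$ |
|---|---|---|
| $0<p\le 1/2$ | $\infty$ | $O(1/d)$ |
| $1/2<p\le1$ | $2/(2p-1)$ | $d^{o(1)}$, not vanishing |
| $1<p\le3/2$ | $2/(4p-3)$ | $d^{4p-4+o(1)}$ |
| $p>3/2$ | $2/3$ | $d^{2+o(1)}$ |

*Table 1: Behavior of (1) with $d$ Gaussian features. The method predicts like GD when $\epsilon=d^{-\kappa}$ and $\kappa<\kappa_c(p)$. Section 2.2 gives the hypotheses.*

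**Key Contributions:** For *arbitrary data*, Theorem 1 gives the small-$\epsilon$ solution for all $p>1/2$. It depends on neither the step size nor the window. For *Gaussian features*, Theorems 2 and 3 establish Table 1 for the discrete algorithm, at every stable step size. For the *two examples* of Shah et al., we prove that $p=2$ succeeds on their classification problem and, at small $\epsilon$, overfits catastrophically on their regression problem.

## 2 Problem Setup

**Notation.** The data matrix $X\in\mathbb R^{n\times d}$ has rank $n$. Its *columns* $x_1,\dots,x_d\in\mathbb R^n$ are the features, and $y\ne0$ is the label vector. For a set $B$ of features, $X_B$ is the submatrix, $X_B^+$ its pseudoinverse, and $P_B$ the orthogonal projection onto its range. Norms without subscripts are Euclidean or operator norms. We put

$$a=2p-1,\qquad \delta=\sqrt\epsilon,\qquad \phi(s)=\operatorname{sgn}(s)|s|^{-a}.$$

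The residual is $r(t)=y-Xw(t)$, and $g(t)=X^\top r(t)$. We take $w(0)=0$ and $g(j)=g(0)$ for $j<0$. For a fixed $\gamma\in(0,2)$, the step size satisfies

$$0<\eta\le(2-\gamma)\,\epsilon^p/\|X\|^2.\tag{2}$$

Since $D(t)\to\epsilon^{-p}I$ on a convergent run, this is the step-size condition of Shah et al. with a margin $\gamma$. Under (2), the iterates converge to an interpolant $w(\infty)$, whose in-span component is the GD solution $X^+y$.

### 2.1 The Solution for Arbitrary Data

For $p>1/2$, a small gradient coordinate produces a larger update than a large one, down to the scale $\delta$. Each hyperplane $x_i^\top r=0$ therefore attracts the residual.

**Definition 1 (locking flow).** Start at $w=0$, and write $r=y-Xw$. At the start of a stage, call $B=\{i:x_i^\top r=0\}$ the *locked* set and the other features *free*. Solve

$$\dot w_i=\phi(x_i^\top r)\quad(i\notin B),\qquad \dot w_B=-X_B^+X_{B^c}\dot w_{B^c},$$

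until $x_i^\top r$ reaches zero for a free feature. Stop if $r=0$, and otherwise begin a new stage.

Thus the locked weights make the smallest correction that keeps their gradients at zero.

**Theorem 1.** *Let $p>1/2$. The locking flow is well defined and reaches an interpolant $w^\circ$ in at most $n$ stages. For every $J$ and every choice of step sizes satisfying (2),*

$$\lim_{\epsilon\to0}w(\infty)=w^\circ .$$

*If every $n$ columns of $X$ are linearly independent, then $\operatorname{sgn}w_i^\circ=\operatorname{sgn}(x_i^\top y)$ for all but at most $n-1$ features.*

**Remark on Theorem 1:** If $X^\top y$ has no zero entry and $X\phi(X^\top y)$ is parallel to $y$, there is a single stage and $w^\circ\propto\phi(X^\top y)$. For $p=2$, this is the formula in Proposition 4 of Shah et al.

### 2.2 Performance on Unseen Data

Fix $n\ge2$, the labels $y$, and a kernel matrix $K\succ0$. Let the columns be independent $\mathcal N(0,K)$ vectors, and let $d\to\infty$. When $1/2<p<1$, we also assume that $y$ is not an eigenvector of $K$. Constants $c,C>0$ may depend on $n,y,K,p,J,\gamma$ and on the prescribed rate of $\epsilon$. We write "w.h.p." for "with probability tending to one".

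Think of each feature as an independent Gaussian process evaluated on the training inputs. Its value at a test input is $k_*^\top K^{-1}x_i+\sigma_*\xi_i$. Here $k_*$ is the vector of covariances with the training inputs, $\sigma_*^2>0$ is the conditional variance, and the $\xi_i$ are independent standard normals, independent of $X$. The prediction of an interpolant $w$ computed from the training data is therefore

$$k_*^\top K^{-1}y+\sigma_*\|w\|Z,\tag{3}$$

with $Z\sim\mathcal N(0,1)$ independent of $X$.

The first term is the kernel interpolant. GD converges to it because $\|X^+y\|=O(d^{-1/2})$ w.h.p. An adaptive method has the same limit exactly when its out-of-span component, or equivalently $\|w(\infty)\|$, tends to zero in probability.

**Theorem 2.** *Let $\epsilon\asymp d^{-\kappa}$ with $\kappa>0$, and let $\kappa_c=\kappa_c(p)$ be as in Table 1.*

*(i) If $\kappa<\kappa_c$, the prediction of $w(\infty)$ converges in probability to the kernel interpolant. For $p\le1/2$, w.h.p. $\|w(\infty)\|\le Cd^{-1/2}$ for all $\epsilon>0$.*

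*(ii) If $\kappa>\kappa_c$ and $\kappa\ne2$, the prediction does not converge in probability to the kernel interpolant.*

Part (ii) follows from (3) and the next theorem, which gives the level at which the out-of-span component saturates.

**Theorem 3.** *(a) Let $p>1$ and $\epsilon\asymp d^{-\kappa}$ with $\kappa_c<\kappa<2$. Put $\Lambda^2=d^{\kappa/\kappa_c-1}$, divided by $\log^2d$ if $p=3/2$. Then $\|w(\infty)\|\le C\Lambda$ w.h.p. For large $d$, also $\|w(\infty)\|\ge c\Lambda$ with probability at least $c$.*

*(b) Let $p>1/2$ and $\epsilon=O(d^{-\kappa})$ with $\kappa>\max(2,\kappa_c)$. Then, in probability,*

$$\frac{\log\|w(\infty)\|}{\log d}\to\lambda:=\min\{\max(2p-2,0),1\},$$

*and $1/\|w(\infty)\|$ is bounded in probability. If $p<1$, then for any sequence $M_d\to\infty$, w.h.p. one can delete at most $M_d$ coordinates of $w(\infty)$ and leave a vector of norm $o(1)$. These statements also hold for $w^\circ$.*

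**Remark on Dynamics:** The following balance of forces explains the exponents. The average effect of the features tries to rotate the residual. It has size $d$ for $p<3/2$ and $d\delta^{2-a}$ for $p>3/2$. A single hyperplane can resist with force $\delta^{-a}$. When $d\delta\gg1$, the nearby hyperplanes together exert a random force of size $\sqrt{d\delta}\,\delta^{-a}$.

The threshold is the point where the resistance wins and the direction of the residual is pinned. The nearby features must then do the rest of the fitting. This is analogous to single-defect and collective pinning in disordered media (Larkin and Ovchinnikov, 1979). The proofs use no results from that theory.

## 3 Examples

### 3.1 Linear Regression

In the regression problem of Shah et al., $X$ has independent standard normal entries and $y=Xw^\star+\zeta$ with $\zeta\sim\mathcal N(0,I_n)$. The excess test error is $\|w-w^\star\|^2$.

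**Proposition 1.** *Fix $n\ge2$ and $\|w^\star\|$. Let $p=2$ and $\epsilon=d^{-\kappa}$.*

- *For $0<\kappa<2/3$, the excess test errors of (1) and of GD differ by $o(1)$ in probability.*
- *For $2/3<\kappa<2$, the excess test error of (1) is at least $cd^{3\kappa/2-1}$ with probability bounded away from zero.*
- *For $\kappa>2$, it is $d^{2+o(1)}$ in probability.*

### 3.2 Classification

Their classification problem has labels $\pm1$. Feature 1 equals $\ell>0$ times the label, and features 2 and 3 equal one. Each positive example has one private feature equal to one, and each negative example has five. The private features of test examples do not occur in training.

**Proposition 2.** *Suppose the class sizes satisfy $n_-\ge1$ and $n_+-n_-\ge2$. Put $\beta=(n_+-n_-)/n$, and let $p>1/2$. For all sufficiently small $\epsilon$:*

- *if $\ell^{2-2p}\beta^{2p-1}>2$, then $w(\infty)$ classifies every test example correctly;*
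- *if $\ell^{2-2p}<2$, then it labels every test example positive.*

For $p=2$, the first condition holds whenever $\ell\le1/8$ and $\beta\ge1/3$. This agrees with the 99–100% accuracies reported by Shah et al. For a sufficiently weak feature 1, the powers above $1/2$ that succeed are exactly $p>1$. These are also the powers with polynomially growing error in Theorem 3(b).

## 4 Conclusions

The square root is the largest power for which wide Gaussian-feature models predict like GD uniformly in $\epsilon$. Beyond it, small damping pins the residual, so $\epsilon$ controls generalization and must be chosen with the width in mind.

Our probabilistic results keep $n$ fixed and use Gaussian features. We have not decided the case $\kappa=\kappa_c$, or the case $\kappa=2$ when $p>1$. The lower bound in Theorem 3(a) is proved only with constant probability.

## A Supplementary material

### A.1 Basic estimates

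Write $\rho=\|r\|$, $E=\sum_iD_ig_i^2$ and $E_B=\sum_{i\in B}D_ig_i^2$. A superscript $+$ on an iterate denotes its next value. By (2), $\eta XDX^\top\preceq(2-\gamma)I$. Expanding the square gives

$$\rho^2-2\eta E\le(\rho^+)^2\le\rho^2-\gamma\eta E,\qquad \rho-\rho^+\ge\frac{\gamma\eta E}{2\rho}.\tag{4}$$

The same computation applies to $I-\eta X_BD_BX_B^\top$, with $E_B$ in place of $E$. By (4) the gradients are bounded, so the $D_i$ are bounded below. Hence $\rho\to0$ geometrically and $w(t)$ converges.

For $p>1/2$ we also have

$$|D_ig_i|\le\max(\delta,|g_i|)^{-a},\qquad\|r^+-r\|\le C\delta,\qquad D_i\ge c\big(\delta(1+\|x_i\|)+|g_i|\big)^{-2p}.\tag{5}$$

The first bound follows from (1), with the following convention. The window average is at least $g_i^2/(J+1)$, so $D_i\le(J+1)^p(\epsilon+g_i^2)^{-p}$. Thus the first bound in (5) holds **up to the fixed factor $(J+1)^p$**, which we absorb into $C$ whenever it is used. The second bound follows from the first and (2). The third follows by applying the second across the window. The constants depend only on $p$, $J$ and an upper bound for $\sqrt d/\|X\|$.

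The next lemma is a version, for simultaneous updates, of the absolute convergence of relaxed projections proved by Güntürk and Thao (2019).

**Lemma 1.** *Fix any matrix $X$ and $\gamma\in(0,2)$. Let $A(t)\succeq0$ be diagonal with $XA(t)X^\top\preceq(2-\gamma)I$, and let $r(t+1)=r(t)-XA(t)X^\top r(t)+e(t)$. Then for all $T$,*

$$\sum_{t<T}\|A(t)X^\top r(t)\|_1\le C(X,\gamma)\Big(\|r(0)\|+\sum_{t<T}\|e(t)\|\Big).$$

*Proof.* Call the left side the length. We use induction on the rank, the case of rank zero being trivial. By superposition, assume $e=0$ and $r(0)\in\operatorname{range}X$. The norm of $r$ is nonincreasing, as in (4). By scaling and a geometric sum, it suffices to bound the length of the steps taken from the shell $\mathcal S=\{v\in\operatorname{range}X:1/2\le\|v\|\le1\}$.

For $v\in\mathcal S$, put $B=\{i:x_i^\top v=0\}$. The matrix $X_B$ has smaller rank than $X$. Choose $R_v$ so that $|x_i^\top r|\ge c_v>0$ whenever $i\notin B$ and $\|r-v\|\le R_v$.

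Consider a run of steps taken from this ball, starting within $R_v'$ of $v$. Let $\Delta$ be its decrease in $\|r\|^2$. By (4), its length in the coordinates outside $B$ is at most $\Delta/(\gamma c_v)$. Apply the induction hypothesis to $P_Br$, treating those coordinates as forcing. The total length of the run is then at most $C_v(R_v'+\Delta)$, with $C_v$ independent of $R_v'$.

Leaving the ball requires length at least $(R_v-R_v')/\|X\|$. If $R_v'$ is small enough, leaving therefore forces $\Delta\ge R_v'$. Cover $\mathcal S$ by finitely many of the smaller balls, and split the trajectory in $\mathcal S$ into maximal runs. Each run but the last lowers $\|r\|^2$ by a fixed amount. So there are boundedly many runs, each of bounded length. ∎

### A.2 Proof of Theorem 1

Here constants may depend on $X$ and $y$, and limits are taken as $\epsilon\to0$.

Consider a stage starting at $\bar w$ with locked set $B$. Its equation is smooth while the free gradients are nonzero, and it preserves $P_Br=0$. Since $\max_i|g_i|\asymp\|r\|$,

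$$\frac{d}{d\tau}\|r\|^2=-2\sum_{i\notin B}|g_i|^{1-a}\le-c\|r\|^{1-a}.$$

Its maximal interval $[0,\tau^*)$ is therefore finite.

Suppose that $w(t_\epsilon)\to\bar w$ for some times $t_\epsilon$, and count steps from $t_\epsilon$. Fix $\tau<\tau^*$. We claim that $w(t)$ approaches the flow at time $\eta t$, uniformly for $\eta t\le\tau$.

Let $2c_0$ be the least absolute value of a free gradient along the flow on $[0,\tau]$. Stop the discrete run if a free gradient falls below $c_0$ in absolute value. Until then, (5) gives $D_ig_i=\phi(g_i)+o(1)$ for free $i$. By (4) and (5), $z=P_Br$ satisfies

$$\|z^+\|\le\|z\|-c\eta\|z\|(\delta+\|z\|)^{-2p}+C\eta .$$

For a small constant $s_0$, the right side is at most $\|z\|-\eta$ whenever $\delta^{1+a/2}\le\|z\|\le s_0$. Also $z(0)=o(1)$ and $\eta=O(\delta^{1+a})$. After a transient of at most $\|z(0)\|/\eta+J+1$ steps, we therefore have $z=o(\delta)$ throughout the window. From then on, $D_B=\epsilon^{-p}(I+o(1))$.

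By Lemma 1 applied to $X_B$, the transient moves $w_B$ by $o(1)$. Each later increment $\eta D_BX_B^\top r$ has a component in $\ker X_B$ that is $o(1)$ times its norm. These components sum to $o(1)$, again by Lemma 1. Since $z=o(1)$ throughout,

$$w_B(t)-\bar w_B=-X_B^+X_{B^c}\big(w_{B^c}(t)-\bar w_{B^c}\big)+o(1).$$

The free coordinates thus follow Euler's scheme for the stage, with an $o(1)$ error in the vector field. Gronwall's inequality proves the claim and shows that the stopping rule is never triggered.

By Lemma 1, the discrete paths have uniformly bounded length. So the flow has finite length and has a limit at $\tau^*$. By maximality, some free gradient vanishes there. The corresponding column is not in the range of $X_B$, so the rank of the locked set increases. Letting $\tau\uparrow\tau^*$ slowly gives times at which the discrete iterates converge to the end of the stage.

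After at most $n$ stages, we obtain $w(t_\epsilon)\to w^\circ$ and $r(t_\epsilon)\to0$. Lemma 1 bounds the remaining motion by $C\|r(t_\epsilon)\|\to0$.

Finally, the locked set of the last stage has rank at most $n-1$. Every other coordinate moves in the direction $\operatorname{sgn}(x_i^\top y)$ throughout. This proves the statement about signs. ∎

### A.3 Proof of Theorem 2(i)

Replacing $(y,w,\epsilon,\eta)$ by $(sy,sw,s^2\epsilon,s^{2p}\eta)$ preserves (1) and (2). In A.3–A.5 we may therefore take $\|y\|=1$. Write $b_i=x_i^\top y$, and let $x_i^\perp$ be the component of $x_i$ orthogonal to $y$.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of finite VC dimension and $d$ independent points with law $P$, w.h.p. every set $\Omega$ in the class contains between $\frac12dP(\Omega)-C\log d$ and $2dP(\Omega)+C\log d$ points.

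Put $s_*=C_0\log d/d$, with $C_0$ large. These inequalities, the law of large numbers and Gaussian tails show that the following event $\mathcal G$ holds w.h.p.

- **(G1)** $\|X\|\asymp\sqrt d$ and $\max_i\|x_i\|\le\log d$.
- **(G2)** For all unit $u$ and $s>0$, at most $C(ds+\log d)$ columns have $|x_i^\top u|\le s$.
- **(G3)** For all unit $u$ and $s\in[s_*,1]$, at least $cds$ columns have $s\le|x_i^\top u|<2s$ and $\|x_i\|\le3$.

We work on $\mathcal G$. By (4),

$$\|w^+-w\|\le\frac2\gamma(\rho-\rho^+)\frac{\rho\|Dg\|}{E}.\tag{6}$$

**The case $p\le1/2$.** Recall that $D_i\le C(\epsilon+g_i^2)^{-p}$. The function $s\mapsto s(\epsilon+s)^{-2p}$ is increasing and concave. Jensen's inequality gives $\|Dg\|\le C\sqrt d\,\rho(\epsilon+\rho^2)^{-p}$, and hence $\|r^+-r\|\le C\rho(\epsilon/(\epsilon+\rho^2))^p$.

So $\rho^+\ge\rho/2$ when $\rho^2/\epsilon$ is large, and in all cases $\epsilon+(\rho^+)^2\ge c(\epsilon+\rho^2)$. All squared residual norms in the window are therefore at most $C(\epsilon+\rho^2)$. Now (G3) with $s=1$ gives $E\ge cd\rho^2(\epsilon+\rho^2)^{-p}$. Summing (6) yields $\|w(\infty)\|\le Cd^{-1/2}$.

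**The case $p>1/2$.** For $0<s\le1$, put

$$\bar s=\max(s,s_*),\qquad I_q(s)=1+\int_s^1v^{-q}dv,\qquad m(s)=I_{a-1}(s).$$

Summing (G2) and (G3) over dyadic scales gives, for unit $u$ and $q>0$,

$$\sum_i\max(s,|x_i^\top u|)^{-q}\le C\big(s^{-q}\log d+dI_q(\bar s)\big),\tag{7}$$

$$\sum_{\|x_i\|\le3,\ |x_i^\top u|\ge\bar s}|x_i^\top u|^{1-a}\ge cd\,m(\bar s).\tag{8}$$

If $\rho\ge\delta$, take $s=\delta/\rho$ and $u=r/\rho$. Then (5), (7) and (8) give $\rho\|Dg\|/E\le CL(s)$, where

$$L(s)=\frac{\big(s^{-2a}\log d+dI_{2a}(\bar s)\big)^{1/2}}{d\,m(\bar s)}.$$

If $\rho<\delta$, then $\|Dg\|\le C\sqrt d\,\rho\delta^{-2p}$ and $E\ge cd\rho^2\delta^{-2p}$, so the bound holds with $s=1$. Summing (6),

$$\|w(\infty)-w(t)\|\le C\rho(t)\sup\{L(s):\min(1,\delta/\rho(t))\le s\le1\}.\tag{9}$$

For $a\le1$ we have $I_{2a}(\bar s)\le Cs^{-a}\log d$, so

$$L(s)^2\le C\big(s^{-a}/d+s^{-2a}/d^2\big)\log d.\tag{10}$$

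For $a>1$ and $s\ge s_*$,

$$L(s)^2\asymp\frac{s^{1-2a}}{d\,m(s)^2}\asymp\frac{s^{-\min(2a-1,3)}}{d},\tag{11}$$

where the last expression is divided by $\log^2(e/s)$ if $a=2$.

In both cases, (9) at $t=0$ tends to zero when $\kappa<\kappa_c$. Equations (9) and (11) also give the upper bound in Theorem 3(a). ∎

### A.4 Proof of Theorem 3(a)

Here $a>1$ and $\delta\ge s_*$. Put $Q=\sqrt{d\delta}\,\delta^{-a}$, so that $\Lambda\asymp Q/(dm(\delta))\to\infty$. Fix a small $\rho_0<1/2$, to be chosen last, and set $\theta=\rho_0/12$. Define

$$\mathcal R=\{\alpha y+z:\ \rho_0/2\le\alpha\le1,\ z\perp y,\ \|z\|\le\delta\}.$$

We plant extra hyperplanes that hold the residual in $\mathcal R$, using a standard second-moment change of measure.

**Step 1: planting.** Let $\Omega=\{x:|x^\top y|\le\theta'\delta,\ \|x\|\le1\}$, where $\theta'\le1$ is a small constant. Its Gaussian probability is $\pi\asymp\delta$. Put $h=H\sqrt{d\delta}$, where $H$ is a large constant.

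Under a new law $\tilde P$, each column is independently *planted* with probability $h/d$, meaning that it is drawn conditionally on $\Omega$. Otherwise it is *ordinary* and has the original law. The likelihood ratio has second moment

$$\big(1+(h/d)^2(\pi^{-1}-1)\big)^d\le e^{h^2/(d\pi)}=O(1).$$

By Cauchy–Schwarz, $\tilde P(\mathcal E)^2\le O(1)P(\mathcal E)$ for every event $\mathcal E$ determined by $X$. Thus $\mathcal G$ holds w.h.p. under $\tilde P$, with unchanged constants. It also suffices to prove the lower bound with $\tilde P$-probability at least $1/2$.

In Steps 2 and 3, constants may depend on $\rho_0$ but not on $H$, and $d$ is taken large after $H$ is fixed.

**Step 2: the ordinary force.** Let $\psi(g)=g(\delta^2+g^2)^{-p}$ and $F_0(r)=\sum_{\rm ordinary}x_i\psi(x_i^\top r)$. Condition on which columns are ordinary. For $g=x^\top r$, Gaussian regression gives

$$\mathbb E[x\psi(g)]=\frac{Kr}{r^\top Kr}\,\mathbb E[g\psi(g)].$$

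Hence $\|\mathbb EF_0(r)\|\le Cdm(\delta)$ on $\mathcal R$. On $\mathcal R$ we also have

$$\delta+|b_i|\le C(1+\|x_i\|)(\delta+|x_i^\top r|).\tag{12}$$

Use the coordinates $(\alpha,z/\delta)$, in which $\mathcal R$ is a fixed cylinder. We have $|\psi^{(j)}(g)|\le C(\delta+|g|)^{-a-j}$. By (12), each derivative of order at most $n$ of $x_i\psi(x_i^\top r)$ is bounded by

$$C\delta^{-a}(1+\|x_i\|)^{C}(1+|b_i|/\delta)^{-a}.$$

The second moment of this bound is $O(\delta^{1-2a})$. Independence and the Sobolev embedding $W^{n,2}\subset L^\infty$ on the cylinder give $\mathbb E\sup_{\mathcal R}\|F_0-\mathbb EF_0\|^2\le CQ^2$.

Next, let $W=\sum_i(1+\|x_i\|)^{a+2}(1+|b_i|/\delta)^{-a}$, summed over all columns. Since $a>1$, its mean is at most $C(d\delta+h)\le Cd\delta$. By Markov's inequality, with probability at least $3/4$,

$$\sup_{\mathcal R}\|F_0\|\le CQ,\qquad W\le Cd\delta .$$

Assume these bounds and $\mathcal G$. As long as the trajectory has remained in $\mathcal R$, (5) and (12) bound each residual step by $C\eta\delta^{-a}W\le C\delta^2$. So $g_i$ varies by at most $C\delta^2\|x_i\|=o(\delta)$ across the window. The mean value theorem gives

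$$|D_ig_i-\psi(g_i)|\le C\delta\|x_i\|(\delta+|g_i|)^{-a}.$$

The resulting error in the force is at most $C\delta^{1-a}W\le Cdm(\delta)=o(Q)$. Thus $\|\sum_{\rm ordinary}x_iD_ig_i\|\le CQ$.

**Step 3: pinning.** Given $x\in\Omega$, the law of $x^\perp$ converges to a law with positive density on the unit ball of $y^\perp$, independent of $\theta'$. So w.h.p. there are at most $2h$ planted columns, and $\sum_{\rm planted}(x_i^\top z)^2\ge c_0h\|z\|^2$ for all $z\perp y$. The constant $c_0$ does not depend on $\theta'$.

While the trajectory remains in $\mathcal R$, planted columns have $|g_i|\le2\delta$, so $5^{-p}\le\delta^{2p}D_i\le1$. Using $v(v+\alpha b)\ge(v^2-b^2)/2$, we obtain

$$z^\top\!\!\sum_{\rm planted}\!x_iD_ig_i\ge\tfrac12h\delta^{-2p}\big(5^{-p}c_0\|z\|^2-2\theta'^2\delta^2\big).$$

Choose $\theta'$ to be a small multiple of $\theta$. For $\|z\|\ge\theta\delta/2$, the right side is then at least $cHQ\|z\|$. The total force has norm at most $C(1+H)Q$, so

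$$\|z^+\|^2\le\|z\|^2-2\eta Q\|z\|(cH-C)+C(1+H)^2\eta^2Q^2 .$$

By (2), $\eta Q=o(\delta)$. Take $H$ large. Then $\|z\|$ decreases whenever $\|z\|\ge\theta\delta/2$, and every step has size $o(\delta)$.

Let $T$ be the first time that $\rho<\rho_0$. By induction, $r(t)\in\mathcal R$ and $\|z(t)\|\le\theta\delta$ for all $t<T$. Here $\alpha$ stays above $\rho_0/2$ because $|\alpha|\ge\rho_0-\delta$ and the steps are too small to change its sign.

**Step 4: the norm.** The constants in this step do not depend on $\rho_0$. By (G3), at least $cd\delta$ columns have $\delta\le|b_i|<2\delta$ and $\|x_i\|\le3$. For these columns, $|x_i^\top z|\le3\theta\delta\le\alpha|b_i|/2$. Hence $g_i$ keeps its sign for $t<T$, and $|D_ig_i|\ge c\delta^{-a}$ while $\rho\ge1/2$.

During the period $\rho\ge1/2$, (7) with $q=a-1$ gives $E\le Cdm(\delta)$. By (4), this period lasts at least $c/(\eta dm(\delta))$ steps. Therefore

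$$\|w(T)\|\ge cQ/(dm(\delta))\ge c_1\Lambda.$$

By (9) and (11), $\|w(\infty)-w(T)\|\le C_1\rho_0\Lambda$. Choosing $\rho_0<c_1/(2C_1)$ completes the proof. ∎

### A.5 Proof of Theorem 3(b)

Put $\mu=\max(1,1/a)$. Then $\kappa/2>\mu$ and $\lambda=a\mu-\max(1,a-1)$. Take any sequence $M\to\infty$ with $M\le\log d$, and define the *near* features

$$N=\{i:|b_i|\le M^2(1+\|x_i\|)/d\}.$$

**Step 1: geometry near $y$.** The following hold w.h.p.

- **(H1)** $\sum_{i\in N}(1+\|x_i\|^2)\le M^3$. Moreover, some $i\notin N$ has $|b_i|\le2M^3/d$.
- **(H2)** If $u$ is a unit vector with $\operatorname{sgn}(b_i)x_i^\top u\ge-1/d$ for all $i$, then $\|u-y\|\le M/d$. In particular, $|x_i^\top u-b_i|\le|b_i|/M$ for $i\notin N$.
- **(H3)** For nonempty $B\subset N$, the least singular value of $X_B$ is at least $d^{-o(1)}$ if $|B|<n$, and at least $d^{-1-o(1)}$ if $|B|=n$.

For (H1), the sum has mean $O(M^2)$. The number of columns with $M^3\le d|b_i|\le2M^3$ and $\|x_i\|\le3$ is binomial with mean of order $M^3$, and such columns lie outside $N$.

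For (H2), fix a finite $1/4$-net of the unit sphere of $y^\perp$. W.h.p., each net point $e$ has a column with $0<b_i\le\sqrt M/d$ and $\|x_i^\perp+e\|\le1/4$. For $u=\alpha y+z$ with $z\perp y$, a suitable one of these columns gives

$$-1/d\le x_i^\top u\le\sqrt M/d-\|z\|/2.$$

So $\|z\|=O(\sqrt M/d)$. A column with $|b_i|\ge1$ and $\|x_i\|\le3$ rules out $\alpha<0$.

For (H3), put $R=\log^4d$ and $N'=\{i:|b_i|\le R/d\}$. W.h.p. $N\subset N'$ and $|N'|\le CR$. Given $N'$, the vectors $(db_i/R,x_i^\perp)$ for $i\in N'$ are independent, with densities bounded by a fixed multiple of a fixed Gaussian density. Each lies within $R^{-n-1}$ of a given proper subspace with probability $O(R^{-n-1})$. The same holds for $x_i^\perp$ in $y^\perp$.

Take a union bound over the $O(R^n)$ sets $B$, using $x_i^\perp$ when $|B|<n$ and the rescaled vectors when $|B|=n$. The least singular value is at least $n^{-1/2}$ times the least distance from a column to the span of the others. Undoing the rescaling costs a factor $R/d$. This proves (H3).

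From here on, the estimates use only events depending on $X$. They are uniform over the allowed $\epsilon$ and $\eta$, and so pass to $w^\circ$ by Theorem 1.

**Step 2: locking.** Fix a small $\xi>0$. For $0\le k\le n$, put

$$\sigma_k=d^{-\mu-(n+1-k)\xi},\qquad\sigma_k'=d^{\xi/2}\sigma_k .$$

Let $T$ be the first time that $\rho<\delta/\sigma_0$. For small $\xi$ we have $\rho(T)\le d^{-c}$. By (10) and (11), $\sup_{s\ge\sigma_0}L(s)\le d^{\lambda+a(n+1)\xi+o(1)}$. So (9) gives

$$\|w(\infty)-w(T)\|\le d^{\lambda-(\kappa/2-\mu)+(1+a)(n+1)\xi+o(1)}\le d^{\lambda-c}.\tag{13}$$

Before time $T$, the direction $u=r/\rho$ moves by at most $C\sigma_0$ per step, by (5).

Maintain a set $B$, initially empty. At each time, repeatedly add to $B$ any $j\notin B$ with $|x_j^\top u|\le\sigma_{|B|+1}$. We claim that after these additions, for $t<T$ and $k=|B|$,

$$B\subset N,\quad k<n,\quad\|P_Bu\|\le\sigma_k',\quad\operatorname{sgn}(b_j)x_j^\top u>\sigma_{k+1}\ \ (j\notin B).\tag{14}$$

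*Additions.* Suppose that the first three conditions hold and that every gradient outside $B$ has its initial sign. This is true at time zero. For $i\in B$ we have $|x_i^\top u|\le\sigma_k'\log d\le\sigma_{k+1}\le1/d$. So (H2) applies, and any added $j$ lies in $N$.

The enlarged set satisfies $\|X_B^\top u\|\le\sqrt n\,\sigma_{k+1}$. If $k+1=n$, this contradicts (H3). Otherwise, (H3) gives $\|P_Bu\|\le\sigma_{k+1}'$. So (14) holds when the additions stop.

*One step of (1).* Assume (14). Gradients outside $B$ keep their signs because $C\sigma_0\log d<\sigma_1$. It remains to show that $\|P_Bu^+\|\le\sigma_k'$. This is immediate if $\|P_Bu\|\le\sigma_k'/2$.

Otherwise, put $z=P_Br$ and $F=\sum_{j\notin B}x_jD_jg_j$. By (5) and (7),

$$\sum_{j\notin B}|D_jg_j|\le C(\rho\sigma_{k+1})^{-a}\log d.\tag{15}$$

Hence $\|F\|\le d^{o(1)}(\rho\sigma_{k+1})^{-a}$. Since $\delta\le\|z\|\le\rho\sigma_k'$, (5) and (H3) give

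$$E_B/\|z\|\ge d^{-o(1)}(\rho\sigma_k')^{-a}\ge d^{a\xi/2-o(1)}\|F\|.$$

By (4), $\|z^+\|\le\|z\|-\gamma\eta E_B/(2\|z\|)+\eta\|F\|$. Also $\rho^+\ge u^\top r^+\ge\rho-\eta E_B/\rho-\eta\|F\|$. Therefore

$$\|z^+\|-\sigma_k'\rho^+\le\|z\|-\sigma_k'\rho-\frac{\eta E_B}{\|z\|}\Big(\frac\gamma2-\sigma_k'^2\Big)+2\eta\|F\|\le0 .$$

This proves (14).

**Step 3: the far weights.** By (14), (H2) applies at all times $t<T$. For $i\notin N$, it gives $g_i=\rho b_i(1+o(1))$. The variation of $g_i$ across the window is at most $C\rho\sigma_0\log d=o(\rho|b_i|)$. Hence, uniformly for $i\notin N$,

$$w_i(T)=(1+o(1))\,\tau\,\phi(b_i),\qquad\tau:=\sum_{t<T}\eta\rho(t)^{-a}.\tag{16}$$

Let $S=\sum_{i\notin N}|b_i|^{1-a}$. Then $E\ge c\rho^{1-a}S$, so (4) gives $\tau\le C/S$. By (8) with $s=\log^3d/d$, we have $S\ge cd$ and $S\ge d^{\max(1,a-1)-o(1)}$. For $a>1$, (7) gives the matching bound $S\le d^{\max(1,a-1)+o(1)}$. For $a=1$, clearly $S\le d$.

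**Step 4: the upper bound.** The interval $[0,T)$ splits into at most $n$ intervals on which $B$ is constant. On each of them, (15) gives

$$\|\Delta w_{B^c}\|_1\le C\tau\sigma_1^{-a}\log d\le d^{\lambda+an\xi+o(1)}.$$

The identity $X_B\Delta w_B=-\Delta r-X_{B^c}\Delta w_{B^c}$ and (H3) give a bound of the same order for $\Delta w_B$. Since $\xi$ is arbitrarily small, (13) yields $\|w(\infty)\|\le d^{\lambda+o(1)}$.

**Step 5: the lower bound for $a\ge1$.** Take the inner product of $Xw(T)=y-r(T)$ with $y$. By (16),

$$1-o(1)=\sum_{i\in N}b_iw_i(T)+(1+o(1))\tau S .$$

If the sum over $N$ is at least $1/3$, then (H1) gives $\|w(T)\|\ge dM^{-C}$. Otherwise $\tau\ge1/(3S)$. The index outside $N$ supplied by (H1) then has $|w_i(T)|\ge M^{-C}d^a/S$.

In both cases, (13) gives $\|w(\infty)\|\ge d^{\lambda-o(1)}$. For $a=1$, it gives the stronger bound $\|w(\infty)\|\ge M^{-C}$.

**Step 6: the lower bound for $a<1$.** Now $x\phi(x^\top y)$ is integrable. Its mean is $c'Ky$ for a scalar $c'$, by Gaussian regression. By dominated convergence, $\mathbb E\sum_{i\in N}\|x_i\||b_i|^{-a}=o(d)$. The law of large numbers, (16) and $\tau d\le C$ therefore give, w.h.p.,

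$$X_Nw_N(T)=y-c'\tau d\,Ky+o(1).$$

Since $y$ is not an eigenvector of $K$, the right side has norm at least a positive constant. By (H1) and (13), $\|w(\infty)\|\ge M^{-C}$. On the other hand, (7) and (16) give

$$\|w_{N^c}(T)\|^2\le Cd^{-2}d^{a}\sum_{i\notin N}|b_i|^{-a}\le Cd^{a-1}.$$

So $w_{N^c}(\infty)\to0$, while $|N|\le M^3$.

The sequence $M$ may diverge arbitrarily slowly. Hence $1/\|w(\infty)\|$ is bounded in probability for every $p>1/2$, and the statement about deleting coordinates holds for $p<1$. ∎

### A.6 Proof of Proposition 1

First take $y=\zeta$, independent of $X$. Conditioning on $y$, Theorems 2 and 3 give the required bounds on $\|w(\infty)\|$. No eigenvector assumption is needed for $p=2$.

The true law of $(X,y)$ has density $\exp(y^\top Xw^\star-\|Xw^\star\|^2/2)$ with respect to this law. That density is positive, and its distribution does not depend on $d$. So a sequence of events has vanishing probability under one law exactly when it does under the other, and the bounds transfer. The proposition follows because $\|w^\star\|$ is fixed and $X^+y\to0$ in probability. ∎

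### A.7 Proof of Proposition 2

By symmetry, the residual of the locking flow equals $u$ on positive examples and $-v$ on negative ones, with $u=v=1$ initially. Then

$$g_1=\ell(n_+u+n_-v),\qquad g_2=g_3=n_+u-n_-v.$$

In the first stage, $\dot u-\dot v=5v^{-a}-u^{-a}-4g_2^{-a}$. When $u\ge v>0$ we have $g_2\ge2u$, so this derivative is positive. The first stage therefore ends with $v=0<u$, which locks the private features of the negative examples. The second stage keeps $v=0$ and ends at $u=0$.

Throughout both stages, features 1, 2 and 3 are free, their weights increase, and

$$\frac{\ell\dot w_1}{\dot w_2}=\ell^{1-a}\Big(\frac{n_+u-n_-v}{n_+u+n_-v}\Big)^a\in\big[\ell^{1-a}\beta^a,\ \ell^{1-a}\big].$$

So $\ell w_1^\circ/w_2^\circ$ lies in the same interval. A test example with label $\pm1$ has score $\pm\ell w_1^\circ+2w_2^\circ$, which proves both claims for $w^\circ$. The inequalities are strict, so Theorem 1 extends them to $w(\infty)$ for small $\epsilon$. ∎
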